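# A Short Proof of the Parametric Variance Rate for the Convolution Estimator of a Response Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a regression model with independent errors, the response density can be estimated by convolving the distribution of the Nadaraya–Watson fitted values with a kernel estimate of the residual density. Støve & Tjøstheim (2007) derived the bias of this estimator and stated that its variance is of order $n^{-1}$. We give a short proof of both results. The variance is handled by deleting one observation and applying the Efron–Stein inequality. The results are pointwise. They assume non-negative kernels, a smooth error density with finite variance, a smooth regression function with non-vanishing derivative, and a design density that is positive and Lipschitz on a compact interval. The density bandwidth $h$ and the regression bandwidth $b$ must keep $\{(nb)^{-1}+b^4\}/h^3$ bounded. When this ratio tends to zero we also find the limiting variance. It shows that one assertion of the 2007 paper, that estimating the regression function has a negligible effect on the variance, is false, and it gives the correct replacement.

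KEY WORDS: Convergence rate, Convolution estimator, Efron–Stein inequality, Nadaraya–Watson estimator, Nonparametric density estimation.

## 1. Introduction

A kernel density estimator based on $n$ observations and a bandwidth $h$ has variance of order $(nh)^{-1}$. One can do better when the observations are responses in the model

$$Y_i=g(X_i)+e_i,\qquad i=1,\dots,n. \tag{1}$$

Here $g$ is unknown, and $\{X_i\}$ and $\{e_i\}$ are mutually independent i.i.d. sequences with densities $f_X$ and $f_e$. The density $f_Y$ of the responses is then a convolution. Støve & Tjøstheim (2007), henceforth ST, proposed an estimator that exploits this. Their main result, divided into two theorems, gives its bias and a variance of order $n^{-1}$.

The estimator has several relatives. Frees (1994) and Saavedra & Cao (2000) obtained the parametric rate for known transformations of independent variables. For unknown $g$, Escanciano & Jacho-Chávez (2012) proved uniform asymptotic normality through the theory of U-processes. Støve & Tjøstheim (2012) treat heteroscedastic errors, and Zhao & Hernández-Bejarano (2026) consider density derivatives and specification tests.

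The closest work is Schick & Wefelmeyer (2013). They use a local quadratic smoother and a third-order kernel, and obtain a uniform expansion in probability. The influence function $\psi$ in section 3 is theirs. Their conclusion is uniform in the argument, which ours is not, but it does not bound the variance.

The proof in ST splits the variance for known $g$ into twelve types of covariance, and leaves the variance calculation for unknown $g$ to a technical report. Schick & Wefelmeyer need five sections for their expansion, together with an earlier theorem on the empirical distribution of residuals. Our proof uses two elementary lemmas and the inequalities of Bernstein and of Efron & Stein (1981). The latter reduces the problem to showing that the effect of one observation, multiplied by $n$, converges in mean square. This is only a consistency statement, so crude bounds suffice. We need no empirical process theory and no uniform expansion of the smoother.

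Using stability under the removal of an observation to linearize a statistic is an established idea; see Bayle, Bayle, Janson & Mackey (2020) and Chen, Syrgkanis & Austern (2022). Leave-out arguments, and a kernel bound akin to our Lemma 2(b), also occur in section 8 of Schick & Wefelmeyer (2013). For known $g$ we use the decomposition of Hoeffding (1948).

The theorems of ST cannot be proved exactly as printed. Their Theorem 2 says that estimating $g$ adds a term of variance $O(h^4/n)$, whereas the true order is in general $n^{-1}$. A remainder in their Theorem 1 also needs adjustment, and some regularity conditions must be added to their list. We prove the corrected statements. All comments on ST refer to the 2007 version.

Section 2 defines the estimator and section 3 states the theorems. Section 4 compares them with the original statements and gives a counterexample. Section 5 concludes, and the appendix contains the proofs.

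## 2. The estimator

Let $K$ and $L$ be kernels, and write $K_h(u)=K(u/h)/h$ and $L_b(u)=L(u/b)/b$. In the notation of ST, $h=h_D$, $b=h_R$ and $L=K^{NW}$. The bandwidths are non-random. The Nadaraya–Watson estimator and its residuals are

$$\tilde g(x)=\frac{\sum_k L_b(x-X_k)Y_k}{\sum_k L_b(x-X_k)},\qquad \tilde e_j=Y_j-\tilde g(X_j),$$

with $0/0=0$. Since $f_Y(y)=\mathrm E f_e(y-g(X))$, the convolution estimator is defined by

$$\hat f_Y(y)=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n K_h\big(y-\tilde g(X_i)-\tilde e_j\big). \tag{2}$$

Its counterpart for known $g$ is

$$\tilde f_Y(y)=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n K_h\big(y-g(X_i)-e_j\big). \tag{3}$$

The point $y$ is fixed throughout.

## 3. Asymptotic properties

We begin with $\tilde f_Y$, under four conditions.

> **B1**: $K$ is a symmetric probability density with a finite fourth moment and a bounded second derivative.
>
> **B2**: $g$ is differentiable and invertible, and $g(X)$ has a square integrable density $q$.
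>
> **B3**: $\mathrm Ee=0$ and $\sigma^2=\mathrm Ee^2<\infty$. The density $f_e$ and its first three derivatives are bounded, and $f_Y$ has a bounded fourth derivative.
>
> **B4**: $h\to0$ and $nh\to\infty$.

Put
$$\omega_h=\iint\{q(z-hu)-q(z)\}^2K(u)\,dz\,du .$$
Translation is continuous in $L^2$, so $\omega_h\to0$. If $q$ has compact support and is Lipschitz on the line, then $\omega_h=O(h^2)$.

**Theorem 1.** *Under B1–B4,*

$$\mathrm E\tilde f_Y(y)-f_Y(y)=\frac{h^2}{2}f_Y''(y)\int u^2K(u)\,du+O(h^4), \tag{4}$$

*and*

$$\begin{aligned}\operatorname{var}\tilde f_Y(y)={}&\frac1n\int f_X(v)f_e^2(y-g(v))\,dv+\frac1n\int\frac{f_X^2(v)f_e(y-g(v))}{|g'(v)|}\,dv-\frac2nf_Y^2(y)\\&+\frac{f_Y(y)}{n^2h}\int K^2(u)\,du+O\Big(\frac{h^2+\omega_h}{n}+\frac1{n^2}\Big).\end{aligned} \tag{5}$$

The first line of (5) equals $n^{-1}\{\operatorname{var}f_e(y-g(X))+\operatorname{var}q(y-e)\}$.

Estimating $g$ calls for three more conditions.

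> **B5**: The support of $X$ is a compact interval $S$. On $S$, the functions $f_X$ and $g'$ are Lipschitz and $f_X$ is bounded away from zero.
>
> **B6**: $L$ is a bounded symmetric probability density with a finite second moment.
>
> **B7**: $b\to0$, and $nb\ge n^\gamma$ for some $\gamma>0$ and all large $n$.

Given B5, condition B2 amounts to $g'\neq0$ on $S$. Define

$$B(v)=\mathrm E\tilde g(v)-g(v),\qquad \chi(v)=f_Y'(y)-f_e'(y-g(v)),\qquad \rho=\frac{(nb)^{-1}+b^4}{h^3},$$

and

$$\psi(X,e)=f_e(y-g(X))+q(y-e)+e\,\chi(X). \tag{6}$$

Since $\mathrm Ee=\mathrm E\chi(X)=0$, the three terms of $\psi$ are uncorrelated.

**Theorem 2.** *Assume B1–B7.*

*(i) We have $\int|B|f_X=O(b^2+(nb)^{-1})$ and*

$$\mathrm E\big(\hat f_Y(y)-\tilde f_Y(y)\big)=\int B(v)\chi(v)f_X(v)\,dv+O\big(h^2b^2+b^3+(nb)^{-1}\big). \tag{7}$$

*(ii) If $\rho$ is bounded, then $\operatorname{var}\hat f_Y(y)=O(n^{-1})$. More precisely, for a constant $C$,*

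$$n\operatorname{var}\Big(\hat f_Y(y)-\frac1n\sum_{i=1}^n\psi(X_i,e_i)\Big)\le C\rho+o(1). \tag{8}$$

*(iii) If $\rho\to0$, then*

$$n\operatorname{var}\hat f_Y(y)\to\operatorname{var}f_e(y-g(X))+\operatorname{var}q(y-e)+\sigma^2\operatorname{var}f_e'(y-g(X)), \tag{9}$$

$$n\operatorname{var}\big(\hat f_Y(y)-\tilde f_Y(y)\big)\to\sigma^2\operatorname{var}f_e'(y-g(X)). \tag{10}$$

If $h$ and $b$ are both of order $n^{-1/5}$, then $\rho\to0$ and (9) applies. If both are of order $n^{-1/4}$, then $\rho$ is bounded and the total bias is $O(n^{-1/2})$. The mean squared error of $\hat f_Y(y)$ is then $O(n^{-1})$.

The proof of (8) follows the form of $\psi$. A new observation adds a row to the double sum (2), adds a column, and moves the fitted curve. These three effects converge to the three terms of (6).

## 4. Evaluating the theorems against the original statements

**Regularity.** ST number their conditions A1–A10. The following parts of B1–B7 are not in that list.

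- The smoothness of $f_e$, $f_Y$ and $g'$, the centring of $e$, the moments of the kernels and the symmetry of $L$. ST use such properties in their Taylor expansions and in their formula for the Nadaraya–Watson bias.
- The square integrability of $q$. For positive $f_e$ and compact support, this says that the second integral in (5) is finite.
- The non-negativity of $L$, which ensures that $\mathrm E\tilde g$ exists.
- The requirement that $S$ be an interval.

We do not need their moments of order above two, or any continuity of $L$.

**Bandwidths.** Condition A10 of ST implies B7. It also gives $b^4=o\{(nb)^{-1}\log(1/b)\}$, and hence

$$\rho=O(R_n),\qquad R_n=\frac{\log(1/b)}{nbh^3}.$$

The quantity $R_n$ is the bound (34) of ST on the Taylor remainder that they discard. For their conclusion on the total variance they need $R_n=O(n^{-1/2})$, which is the stated purpose of their condition (38). Together with A10 this forces $h$ to be at least of order $n^{-1/10}$. For the rate $n^{-1}$ we need only that $R_n$ be bounded.

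Their condition A7 is $(nbh^3)^{-1}=O(h^{2-\epsilon})$ for some $\epsilon>0$. We read it with $\epsilon<2$, since otherwise it does not make their remainder small. With A10 it then gives $R_n=O(h^{2-\epsilon}\log(1/h))$, so $\rho\to0$. We make no claim about the variance when $\rho$ is unbounded.

**Bias.** Formula (4) is their (7). Since $\int uK'(u)\,du=-1$, the integral in our (7) is the leading expression in their (10). It is $O(h^2)$ when $b=O(h)$ and $\rho$ is bounded. The inequalities $h^2b^2\le h^4+b^4$ and $b^3\le h^9+b^4/h^3$ show that our remainder is $O(h^4+\rho)$. It is therefore no larger in order than the terms $O(h^4)$ and $O(R_n)$ that they neglect.

**Variance.** The explicit terms in (5) are those of their (8), with $|g'|$ in place of $g'$. Their remainder $O(h^2/n)$ follows when $q$ is compactly supported and Lipschitz on the line and $nh^2$ is bounded away from zero.

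The following example shows that the two corrections are necessary. Let $g(x)=x$, let $X$ be uniform on $[0,1]$, and let $f_e$, $K$ and $L$ be the standard normal density. Take $b=n^{-1/5}$ and $h=n^{-1/7}$. Then B1–B7 and A1–A10 hold. In particular $(nbh^3)^{-1}=n^{-13/35}=o(h^2)$, so A7 holds for every $\epsilon>0$, and $\rho\to0$.

The function $v\mapsto f_e'(y-v)$ is not constant on $[0,1]$, so the limit in (10) is positive for every $y$. This contradicts the order $O(h^4/n)$ in Theorem 2 of ST.

In the same example $q^2=q$. With $P=K_h*q$, the gap (13) in the appendix is $\int P(1-P)f_e(y-z)\,dz$. This is at least a constant times $h$, because $P$ is bounded away from 0 and 1 for $|z|\le h$. Thus the remainder in (5) is not $O(h^2/n)$ here.

## 5. Conclusions

Under B1–B7 and with $\rho$ bounded, the parametric variance rate of the convolution estimator follows from the effect of a single observation. When $\rho\to0$, the same calculation gives the constant. It includes a contribution from the estimation of $g$, in agreement with the expansion of Schick & Wefelmeyer (2013). We have not considered uniformity in $y$, data-driven bandwidths or dependent observations.

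## Appendix A: Proofs

Write $f=f_e$ and $f_h=K_h*f$. The letters $c$ and $C$ denote positive constants, and $n$ is large. By B1 and B3, $f_h=f+O(h^2)$ and $f_h'=f'+O(h^2)$ uniformly, and $f_h''$ is uniformly bounded.

If $|K''|\le M$, then $0\le K(u)+tK'(u)+Mt^2/2$ for every $t$, which gives the classical bound $K'^2\le2MK$. So $\sqrt K$ is Lipschitz and square integrable, hence bounded. It follows that

$$K_h\le Ch^{-1},\qquad |K_h'|\le Ch^{-2},\qquad \int (K_h')^2\le Ch^{-3}. \tag{11}$$

We use two standard inequalities, both found in Boucheron, Lugosi & Massart (2013, chapters 2 and 3).

*Bernstein.* An average of $m$ i.i.d. variables with values in $[0,M]$ and variance at most $v$ differs from its mean by more than $t$ with probability at most $2\exp\{-mt^2/(2v+2Mt/3)\}$.

*Efron–Stein.* Let $T,T_1,\dots,T_n$ be square integrable functions of independent $Z_1,\dots,Z_n$, where $T_k$ does not depend on $Z_k$. Then $\operatorname{var}T\le\sum_k\mathrm E(T-T_k)^2$.

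### Proof of Theorem 1

Let $H=K_h(y-g(X)-e)$. Then $\mathrm E\tilde f_Y(y)=\mathrm EH=(K_h*f_Y)(y)$, and Taylor's formula gives (4).

Write $H-\mathrm EH=H_1(X)+H_2(e)+H_3(X,e)$, where

$$H_1(X)=f_h(y-g(X))-\mathrm EH,\qquad H_2(e)=(K_h*q)(y-e)-\mathrm EH .$$

The term $H_3$ has mean zero given either argument. Hence all summands in

$$\tilde f_Y(y)-\mathrm EH=\frac1n\sum_iH_1(X_i)+\frac1n\sum_jH_2(e_j)+\frac1{n^2}\sum_{i,j}H_3(X_i,e_j) \tag{12}$$

are uncorrelated, and

$$\operatorname{var}\tilde f_Y(y)=\Big(\frac1n-\frac1{n^2}\Big)(\mathrm EH_1^2+\mathrm EH_2^2)+\frac{\operatorname{var}H}{n^2}.$$

Here $\operatorname{var}H=h^{-1}f_Y(y)\int K^2+O(1)$ and $\mathrm EH_1^2=\operatorname{var}f(y-g(X))+O(h^2)$.

For $H_2$, let $U$ have density $K$. The difference $(K_h*q^2)(z)-(K_h*q)^2(z)$ is the variance of $q(z-hU)$, so it is at most $\mathrm E\{q(z-hU)-q(z)\}^2$. Therefore

$$0\le\int\{K_h*q^2-(K_h*q)^2\}(z)\,f(y-z)\,dz\le C\omega_h . \tag{13}$$

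Also $\int(K_h*q^2)(z)f(y-z)\,dz=\int q^2(z)f_h(y-z)\,dz=\mathrm Eq^2(y-e)+O(h^2)$. Thus $\mathrm EH_2^2=\operatorname{var}q(y-e)+O(h^2+\omega_h)$. The substitution $z=g(v)$, with $q(g(v))=f_X(v)/|g'(v)|$, gives (5). ∎

### Two lemmas

Put $\theta=(nb)^{-1}$, $\eta=(b+\theta)^{1/4}$, $g_i=g(X_i)$ and $\mathbf X=(X_1,\dots,X_n)$. Define

$$\hat p(x)=\frac1n\sum_kL_b(x-X_k),\qquad w_{ik}=\frac{L_b(X_i-X_k)}{n\hat p(X_i)} .$$

Then $\tilde g(X_i)=g_i+\beta_i+\nu_i$, where

$$\beta_i=\sum_kw_{ik}g_k-g_i,\qquad \nu_i=\sum_kw_{ik}e_k .$$

The $\beta_i$ are bounded. Let $\bar\beta=n^{-1}\sum_i|\beta_i|$. The first lemma involves only the design.

**Lemma 1.** *There is an event $G$, determined by $\mathbf X$, with $\mathrm P(G^c)=O(n^{-a})$ for every $a$, on which for all $i$ and $k$*

$$\sum_lw_{il}=1,\quad w_{ik}\le C\theta,\quad \sum_lw_{lk}\le C,\quad \sum_l(w_{lk}+w_{kl})|X_l-X_k|\le C\eta,\quad|\beta_i|\le C\eta. \tag{14}$$

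*Moreover, $\sum_iw_{in}\to1$ in probability, and*

$$\mathrm E\beta_1^2\le C(b^3+\theta),\qquad \mathrm E\bar\beta^2\le C(b^4+\theta^2),\qquad |\mathrm E(\beta_1\mid X_1,X_2)-B(X_1)|\le C\theta. \tag{15}$$

*Proof.* Let $p=L_b*f_X$. By B5 and B6, $c\le p\le C$ on $S$. Let $G$ be the event that, for every $i$,

$$|\hat p(X_i)-p(X_i)|\le\eta\quad\text{and}\quad\frac1n\sum_kL_b(X_i-X_k)|X_i-X_k|\le\eta .$$

Condition on $X_i$. In both averages the term $k=i$ contributes $O(\theta)$. The other summands are i.i.d., with size and variance at most $C/b$, and with means $p(X_i)$ and $O(b)$ respectively. Bernstein's inequality gives $\mathrm P(G^c)\le4n\exp(-c\theta^{-1/2})$, which suffices by B7. On $G$ we have $c\le\hat p(X_i)\le C$, and (14) follows from the symmetry and boundedness of $L$.

On $G$ we also have $|w_{ik}-w_{ki}|\le Cw_{ik}|\hat p(X_i)-\hat p(X_k)|$. By (14) and the Lipschitz continuity of $f_X$,

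$$\frac1n\sum_k\Big|\sum_iw_{ik}-1\Big|\le\frac Cn\sum_{i,k}w_{ik}|\hat p(X_i)-\hat p(X_k)|\le C\eta+\frac Cn\sum_i|p(X_i)-f_X(X_i)| .$$

The right side has expectation tending to zero, because $p\to f_X$ in $L^1$. By exchangeability, $\sum_iw_{in}\to1$ in probability.

Next, for $x\in S$, Taylor's formula and $\int uL(u)\,du=0$ give

$$m(x):=\mathrm E\,L_b(x-X)\{g(X)-g(x)\}=bg'(x)\int uL(u)\{f_X(x+bu)-f_X(x)\}\,du+O(b^2).$$

The density $f_X$ has bounded variation on the line, so $\int|f_X(x+t)-f_X(x)|\,dx\le C|t|$. Hence $|m|\le Cb$ and $\mathrm E|m(X)|\le Cb^2$.

Given $X_i$, the sum $n^{-1}\sum_kL_b(X_i-X_k)(g_k-g_i)$ has mean $(1-1/n)m(X_i)$ and variance at most $Cb/n$. On $G$ it equals $\hat p(X_i)\beta_i$. So on $G$,

$$|\beta_i|\le C|m(X_i)|+C|\zeta_i|,\qquad\text{where}\quad \mathrm E\zeta_i^2\le Cb/n\le C(b^4+\theta^2).$$

The first two bounds in (15) follow, since $\mathrm Em^2(X)\le Cb^3$ and $\mathrm E\{n^{-1}\sum_i|m(X_i)|\}^2\le C(b^4+b^3/n)$.

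Finally, fix $x\in S$. By Bernstein's inequality, $\sum_{k\ge3}L_b(x-X_k)\ge cn$ except with probability $O(\theta)$. When this holds, the first two observations have weight $O(\theta)$ at $x$, wherever they lie. Setting $X_1=x$ and $X_2=x'$ therefore changes $\mathrm E\tilde g(x)$ by $O(\theta)$, uniformly in $x$ and $x'$. This is the last bound. ∎

The second lemma involves only the errors. Call $r$ a *perturbation* if

$$r=\alpha+\sum_ka_ke_k,\qquad \max_k|a_k|\le C\theta,\qquad\sum_k|a_k|\le2,$$

with non-random coefficients. Then $\mathrm Er=\alpha$ and $\mathrm Er^2\le\alpha^2+C\theta$. These two facts remain true if terms are dropped from the sum. Convex combinations of perturbations are perturbations.

**Lemma 2.** *Let $r$ and $r^*$ be perturbations with means $\alpha$ and $\alpha^*$, and let $s$ and $s^*$ lie in a fixed bounded set. Put*
$$\xi=K_h'(s-e_j-r)-f'(s),\qquad \xi^*=K_h'(s^*-e_l-r^*)-f'(s^*).$$
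*The following bounds hold uniformly.*

*(a) $\mathrm EK_h(s-e_j-r)=f_h(s)-\alpha f_h'(s)+O(\theta+\alpha^2)$.*

*(b) If $\theta=O(h)$, then $\mathrm E\{r^*K_h'(s-e_j-r)\}^2\le Ch^{-3}(\alpha^{*2}+\theta)$. Taking $r^*=1$ gives $\mathrm E\xi^2\le Ch^{-3}$.*

*(c) If $j\ne l$, then $|\mathrm E\xi\xi^*|\le C\min(1,\,h+\sqrt\theta+|\alpha|+|\alpha^*|)$.*

*Proof.* Write $r=ae_j+r_0$. Given all errors except $e_j$, the variable $e_j+r$ has the uniformly bounded density

$$\frac1{1+a}f\Big(\frac{z-r_0}{1+a}\Big)=f(z-r_0)+O\big(\theta(1+|z|+|r_0|)\big).$$

Integration against $K_h(s-z)$ gives $f_h(s-r_0)+O(\theta(1+|r_0|))$. Expanding $f_h$ about $s$ to second order and taking expectations proves (a).

For (b), write $r^*=a^*e_j+r_0^*$. By the bounded conditional density and (11), the part $r_0^*$ contributes at most $Ch^{-3}\mathrm Er_0^{*2}$. The part $a^*e_j$ contributes at most $C\theta^2h^{-4}\le C\theta h^{-3}$.

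For (c), condition on all errors except $e_j$ and $e_l$. Then $(e_j+r,\,e_l+r^*)^\top=A(e_j,e_l)^\top+v$, where $A=I+O(\theta)$ and $v$ is fixed by the conditioning. We have $\mathrm E|v|\le|\alpha|+|\alpha^*|+C\sqrt\theta$. The pair has conditional density

$$\pi(z)=|\det A|^{-1}F\big(A^{-1}(z-v)\big),\qquad F(z_1,z_2)=f(z_1)f(z_2).$$

By B3, the second derivatives of $F$ are bounded and Lipschitz. Hence $\partial_1\partial_2\pi$ is bounded and equals $f'(z_1)f'(z_2)+O(\theta(1+|z|)+|v|)$.

Differentiating $\iint K_h(s-z_1)K_h(s^*-z_2)\pi(z)\,dz$ in $s$ and $s^*$ shows that the conditional mean of $K_h'(s-e_j-r)K_h'(s^*-e_l-r^*)$ is

$$\iint K(u_1)K(u_2)\,\partial_1\partial_2\pi(s-hu_1,s^*-hu_2)\,du_1du_2=f'(s)f'(s^*)+O\big(\min(1,h+\theta+|v|)\big).$$

The same argument with the one-dimensional density above gives $\mathrm EK_h'(s-e_j-r)=f'(s)+O(\min(1,h+\sqrt\theta+|\alpha|))$, and likewise for the starred factor. Expanding $\xi\xi^*$ proves (c). ∎

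### Proof of Theorem 2

Put $s_i=y-g_i$ and $r_{ij}=\beta_i-\beta_j+\nu_i-\nu_j$, so that

$$\hat f_Y(y)=\frac1{n^2}\sum_{i,j}K_h(s_i-e_j-r_{ij}).$$

Given $\mathbf X$, on $G$, each $r_{ij}$ is a perturbation with mean $\beta_i-\beta_j$. Every kernel term is at most $C/h\le Cn$, and $\psi$ is square integrable. So $G^c$ contributes negligibly to all expectations below, and we work on $G$.

**Part (i).** By Lemma 2(a),

$$\mathrm E\big(\hat f_Y(y)-\tilde f_Y(y)\mid\mathbf X\big)=\frac1{n^2}\sum_{i,j}(\beta_j-\beta_i)f_h'(s_i)+O\Big(\theta+\frac1n\sum_i\beta_i^2\Big).$$

By (15) and exchangeability, the expectation of the right side is

$$\mathrm E\big[\{B(X_2)-B(X_1)\}f_h'(s_1)\big]+O(\theta+b^3).$$

Also by (15), $\mathrm E|B(X)|\le\mathrm E\bar\beta+C\theta\le C(b^2+\theta)$. Now use $f_h'=f'+O(h^2)$ and $\mathrm Ef'(s_1)=f_Y'(y)$ to obtain (7).

**Part (ii).** As $\rho$ is bounded, $\theta=O(h^3)$ and Lemma 2(b) applies. A superscript minus marks a quantity computed from the first $n-1$ observations, with unchanged bandwidths. Let

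$$D=\frac1n\sum_{i,j\le n}K_h(s_i-e_j-r_{ij})-\frac1n\sum_{i,j<n}K_h(s_i-e_j-r_{ij}^-).$$

The second sum does not involve $(X_n,e_n)$. The Efron–Stein inequality and symmetry therefore give

$$n\operatorname{var}\Big(\hat f_Y(y)-\frac1n\sum_i\psi(X_i,e_i)\Big)\le\mathrm E\{D-\psi(X_n,e_n)\}^2. \tag{16}$$

Split $D=D_1+D_2+D_3-n^{-1}K_h(y-Y_n)$, where

$$D_1=\frac1n\sum_{j\le n}K_h(s_n-e_j-r_{nj}),\qquad D_2=\frac1n\sum_{i\le n}K_h(s_i-e_n-r_{in}),$$

$$D_3=\frac1n\sum_{i,j<n}\big\{K_h(s_i-e_j-r_{ij})-K_h(s_i-e_j-r_{ij}^-)\big\}.$$

The term $n^{-1}K_h(y-Y_n)$ is $O((nh)^{-1})$. We show that $D_1$, $D_2$ and $D_3$ differ from the three terms of $\psi(X_n,e_n)$ by at most $C\rho+o(1)$ in mean square. We use the identity

$$K_h(s-e_j-r)-K_h(s-e_j-r^*)=(r^*-r)\int_0^1K_h'\big(s-e_j-tr-(1-t)r^*\big)\,dt. \tag{17}$$

*The new row and column.* Replace $r_{nj}$ by $\beta_n$ in $D_1$, and $r_{in}$ by $-\beta_n$ in $D_2$. The differences are perturbations with means $-\beta_j$ and $\beta_i$. By (17), Lemma 2(b) and Minkowski's inequality, each sum changes by at most $Ch^{-3/2}(\bar\beta+\sqrt\theta)$ in $L^2$ norm given $\mathbf X$. By (15), the mean square of the change is at most $C\rho$.

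The sums have become $f^\circ(s_n-\beta_n)$ and $q^\circ(y-e_n+\beta_n)$, where

$$f^\circ(z)=\frac1n\sum_jK_h(z-e_j),\qquad q^\circ(z)=\frac1n\sum_iK_h(z-g_i)$$

are ordinary kernel estimators. The errors are independent of $\mathbf X$ and $|\beta_n|\le C\eta$, so

$$\mathrm E\big[\{f^\circ(s_n-\beta_n)-f(s_n)\}^2\mid\mathbf X\big]\le C\{h^2+\eta^2+(nh)^{-1}\}.$$

Since $e_n$ has a bounded density,

$$\mathrm E\big[\{q^\circ(y-e_n+\beta_n)-q(y-e_n)\}^2\mid\mathbf X\big]\le C\|q^\circ-q\|_2^2+C\sup_{|t|\le C\eta}\|q(\cdot+t)-q\|_2^2 .$$

Both bounds tend to zero in mean, because $\mathrm E\|q^\circ-q\|_2^2\le\omega_h+C/(nh)$. This settles $D_1$ and $D_2$.

*The movement of the fit.* Condition on $\mathbf X$ and $e_n$, and let all indices be less than $n$. The reduced sample has weights $w_{ik}/(1-w_{in})\le2w_{ik}$. So $|\beta_i^-|\le C\eta$, and $\nu_i^-$ is a perturbation with mean zero. The updating formula for a weighted mean is

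$$\tilde g(X_i)-\tilde g^-(X_i)=w_{in}\{Y_n-\tilde g^-(X_i)\}=w_{in}(d_i-\nu_i^-),\qquad d_i=e_n+g_n-g_i-\beta_i^- .$$

By (17),

$$D_3=\frac1n\sum_{i,j}\big\{w_{jn}(d_j-\nu_j^-)-w_{in}(d_i-\nu_i^-)\big\}\kappa_{ij},$$

where
$$\kappa_{ij}=\int_0^1K_h'\big(s_i-e_j-tr_{ij}-(1-t)r_{ij}^-\big)\,dt .$$

With $e_n$ fixed, $tr_{ij}+(1-t)r_{ij}^-$ is a perturbation whose mean is at most $C(\eta+\theta|e_n|)$ in absolute value. By Lemma 2(b) and $\sum_iw_{in}\le C$, the terms containing $\nu^-$ have total conditional $L^2$ norm at most $C(\theta/h^3)^{1/2}\le C\sqrt\rho$.

What remains is $\sum_{i,j}\lambda_{ij}\kappa_{ij}$, with coefficients $\lambda_{ij}=(w_{jn}d_j-w_{in}d_i)/n$ that are fixed by the conditioning. By (14),

$$\Lambda_j:=\sum_i|\lambda_{ij}|\le C(1+|e_n|)(w_{jn}+n^{-1}).$$

Hence $\sum_j\Lambda_j\le C(1+|e_n|)$ and $\sum_j\Lambda_j^2\le C\theta(1+|e_n|)^2$.

Expand the square of $\sum_{i,j}\lambda_{ij}\{\kappa_{ij}-f'(s_i)\}$. For two terms with the same index $j$, use Lemma 2(b) and the Cauchy–Schwarz inequality. For all other pairs use Lemma 2(c). The conditional mean square is then at most

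$$C(1+|e_n|)^2\big\{\theta h^{-3}+\min(1,\,h+\eta+\theta|e_n|)\big\}.$$

By dominated convergence its expectation is at most $C\rho+o(1)$.

We are left with

$$\sum_{i,j}\lambda_{ij}f'(s_i)=\Big(\sum_jw_{jn}d_j\Big)\frac1n\sum_if'(s_i)-\frac{n-1}n\sum_iw_{in}d_if'(s_i). \tag{18}$$

Here $|d_i-e_n|+|f'(s_i)-f'(s_n)|\le C(|X_i-X_n|+\eta)$. By (14), replacing each $d_i$ by $e_n$, and $f'(s_i)$ by $f'(s_n)$ in the last sum, costs at most $C\eta(1+|e_n|)$. The result is

$$e_n\Big(\sum_iw_{in}\Big)\Big\{\frac1n\sum_if'(s_i)-\frac{n-1}nf'(s_n)\Big\}.$$

The factor multiplying $e_n$ is bounded and independent of $e_n$. By Lemma 1 and the law of large numbers, its difference from $\chi(X_n)$ tends to zero in probability. Thus (18) differs from $e_n\chi(X_n)$ by $o(1)$ in mean square. This settles $D_3$, and (16) gives (8). Since $\operatorname{var}\psi<\infty$, it follows that $\operatorname{var}\hat f_Y(y)=O(n^{-1})$.

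**Part (iii).** When $\rho\to0$, (8) gives $n\operatorname{var}\hat f_Y(y)\to\operatorname{var}\psi$, which is (9). Next, (12) and the bounds $\|K_h*q-q\|_2^2\le\omega_h$ and $\mathrm EH_3^2\le C/h$ give

$$n\operatorname{var}\Big(\tilde f_Y(y)-\frac1n\sum_i\{f(s_i)+q(y-e_i)\}\Big)\to0 .$$

Combining this with (8) yields $n\operatorname{var}(\hat f_Y(y)-\tilde f_Y(y))\to\operatorname{var}\{e\chi(X)\}$, which is (10). ∎
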